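# On the correlation gap of the knapsack problem with bounded item sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fractional knapsack polytope when no item occupies more than a $\frac1k$ fraction of the capacity. For every $k\ge1$, we prove that its worst-case correlation gap in the limit of small probabilities is exactly
$$c_k=\frac{\mathbb E[\min\{\mathrm{Pois}(k+1),k\}]}{k+1}.$$
Thus no mixture of sizes and values is worse than identical items of size just above $\frac1{k+1}$. More precisely, there is a contention resolution scheme that keeps each sampled item $j$ with probability at least $c_k-\frac{x_j}2$. For arbitrary probabilities, we determine the correlation gap up to an additive $O(k^{-3/2})$. For items of size at most $\frac12$, where the known bound was $\frac49$, we obtain the tight value $\frac{2-5e^{-3}}3\approx0.584$ for small probabilities and the bound $0.53$ in general.

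## 1 Introduction

### 1.1 Correlation gap and contention resolution

Given item sizes $a\in(0,1]^n$, a set of items is *feasible* if its total size is at most $1$. The fractional knapsack polytope is $P(a):=\{x\in[0,1]^n\mid a\cdot x\le1\}$. For $x\in P(a)$, let $R(x)$ contain each item $j$ independently with probability $x_j$. For values $v\ge0$, let $\sigma_v(R)$ be the largest value of a feasible subset of $R$.

**Definition 1.1.** For $v\cdot x>0$, the *correlation gap* is
$$\mathrm{CG}(a,v,x):=\frac{\mathbb E[\sigma_v(R(x))]}{v\cdot x}.$$
A *contention resolution scheme* (CRS) is a randomized rule selecting a feasible set $A\subseteq R(x)$. It is *$c$-balanced* at $x$ if $\Pr[j\in A]\ge cx_j$ for every $j$.

The two notions are dual to each other.

**Theorem** ([3]). *The largest $c$ for which a $c$-balanced CRS exists at $x$ equals $\min_v\mathrm{CG}(a,v,x)$.*

### 1.2 Knapsack problem

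Sergeev [10] calls an item *class-$k$* if its size lies in $(\frac1{k+1},\frac1k]$. He exhibits class-$k$ instances whose correlation gap tends to $c_k$, and conjectures that class $1$ is the bottleneck among all instances. He also gives a monotone $\frac49$-balanced CRS for items of size at most $\frac12$.

Jiang, Ma, and Zhang [5] give a $\frac1{3+e^{-2}}$-balanced online scheme for arbitrary sizes. Ma, MacRury, and Stein [7] obtain $\frac13$ by using two arrival orders. Goemans and Pan [4] find the optimal balancedness for the integral knapsack polytope.

Alaei, Hajiaghayi, and Liaghat [1] consider items of size at most $\frac1k$ and recover a $1-\frac1{\sqrt k}$ fraction of the LP value with an online algorithm.

The classification of [10] suggests the following question, which does not seem to have been considered. *Once the classes $1,\dots,k-1$ are excluded, is class $k$ the bottleneck?* A single class forms a uniform matroid, whose correlation gap is well understood [12]. The difficulty lies in mixing classes.

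### 1.3 Our results

Section 2 introduces Poisson instances, which describe the limit $\max_jx_j\to0$. The examples of [10] arise in this limit, which has also been studied for matchings [8].

Section 3 answers the question affirmatively for Poisson instances and every $k$ (Theorem 3.1). This gives the exact correlation gap for small probabilities as a function of the largest permitted size (Corollary 3.2). The proof examines a worst instance. In such an instance, some optimal packing rule rejects all items at the same rate, and this rate can be read off from the unused capacity. We bound the unused capacity by observing that trading the smallest items for the largest permitted ones cannot make the instance any worse.

Section 4 treats arbitrary $x\in P(a)$. Here we do not obtain the exact constant. We show that it lies between $c_{k-1}$ and $c_k$, and is therefore
$$1-\frac1{\sqrt{2\pi k}}-\frac1{2k}+O(k^{-3/2}).$$
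This improves the bounds on the correlation gap that follow from [1] and [10].

Our schemes are obtained by duality, and we do not claim that they are monotone. Appendix A collects the required estimates for the Poisson distribution.

### 1.4 Notation

- We fix $k\in\mathbb Z_{\ge1}$ and set $\beta:=\frac k{k+1}$.
- We rescale so that the capacity is $k$ and the sizes are $s_j:=ka_j\in(0,1]$. In particular, any $k$ items are feasible. The total size of a set $A$ is $s(A)$.
- $N_\mu$ is a $\mathrm{Pois}(\mu)$ random variable, and $y^+:=\max\{y,0\}$.
- $X\le_{\rm cx}Y$ means that $\mathbb E[\phi(X)]\le\mathbb E[\phi(Y)]$ for every convex $\phi$.
- We set $F(k,\lambda):=\frac1\lambda\mathbb E[\min\{N_\lambda,k\}]$, $c_k:=F(k,k+1)$, and $\varepsilon_k:=1-c_k$, with $\varepsilon_0=1$. Differentiating gives
$$\frac{\partial F(k,\lambda)}{\partial\lambda}=-\frac{k}{\lambda^2}\Pr[N_\lambda>k].\tag{1}$$

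## 2 Poisson instances and their basic properties

**Definition 2.1.** A *Poisson instance* is a finite set of types $j$ with sizes $s_j\in(0,1]$ and rates $x_j\ge0$. Its *load* is $s\cdot x$ and its *mass* is $\sum_jx_j$. The random set $R$ contains $\mathrm{Pois}(x_j)$ items of type $j$, independently over $j$. We write $S:=s(R)$ and $\Phi(x,v):=\mathbb E[\sigma_v(R)]$.

A scheme selects a feasible $A\subseteq R$. It is *$c$-balanced* if the number $A_j$ of selected items of type $j$ satisfies $\mathbb E[A_j]\ge cx_j$ for all $j$. We denote the largest achievable $c$ by $\Gamma(x)$, with $\Gamma(0):=1$.

The achievable vectors $(\mathbb E[A_j])_j$ form a down-closed polytope with support function $\Phi(x,\cdot)$. As in [3], it follows that for $x\neq0$,
$$\Gamma(x)=\min\left\{\frac{\Phi(x,v)}{v\cdot x}\;\middle|\;v\ge0,\ v\cdot x>0\right\}.\tag{2}$$

For $s\in(0,1]$, let $\pi_R(s)$ be the decrease in $\sigma_v(R)$ when the capacity is lowered from $k$ to $k-s$. This quantity is non-decreasing in $s$. Adding an item of value $t$ and size $s$ to $R$ raises the optimum by $(t-\pi_R(s))^+$. Hence
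$$\frac{\partial\Phi}{\partial x_j}=\mathbb E[(v_j-\pi_R(s_j))^+].\tag{3}$$

**Lemma 2.1.** *Lowering a rate, or splitting a type into two types of the same size, does not decrease $\Gamma$. Moreover, $\Gamma$ is lower semicontinuous in $x$.*

*Proof.* For a lowered rate, add simulated items, run the old scheme without telling it which items are simulated, and keep the real ones. For a split type, run the old scheme without showing it the new labels.

Next, let $z\ge0$. View the instance $x+z$ as $x$ together with extra items of rates $z$. If there is no extra item, run an optimal scheme for $x$. If there is exactly one, select it alone. This shows that $\Gamma(x+z)\ge e^{-\|z\|_1}\Gamma(x)$. Taking $z=(y-x)^+$ gives $\liminf_{y\to x}\Gamma(y)\ge\Gamma(x)$. ∎

The next identity relates the rejected size to the unused capacity.

**Lemma 2.2.** *Let $A$ be an inclusion-maximal feasible subset of $R$, and let $w:=k-s(A)$ be its waste. Then*
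$$s(R\setminus A)=(s(R)+1-k)^+-(1-w)^+.$$

*Proof.* If $A=R$, both sides vanish. Otherwise $s(R)>k$, and $w<1$ by maximality, so both sides equal $s(R)-k+w$. ∎

## 3 Tight bound for small probabilities

### 3.1 Non-constructive lower bound for Poisson instances

We first recall the instance that turns out to be the worst.

**Example 3.1** ([10], Example 4.1). Take a single type of size $(1+\eta)\beta$ and rate $\frac{k+1}{1+\eta}$, where $\eta>0$ is small. The load is $k$ and exactly $k$ items fit. Therefore $\Gamma=F(k,\frac{k+1}{1+\eta})$, which tends to $c_k$ as $\eta\to0$.

**Theorem 3.1.** *Every Poisson instance of load at most $k$ satisfies $\Gamma(x)\ge c_k$.*

*Proof.* Add a type of size $1$ to the given types. The rate vectors of load at most $k$ form a compact set, so by Lemma 2.1 some vector $x\ne0$ minimizes $\Gamma$ among them. Choose a minimizer with smallest support and scale it up to load exactly $k$. By Lemma 2.1 it remains a minimizer. We call such an $x$ *extremal*. It suffices to prove the theorem for this $x$.

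Let $c:=\Gamma(x)$ and $\varepsilon:=1-c$. Let $0$ denote a type of smallest size in $\mathrm{supp}(x)$. If the mass is at most $k+1$, or if $s_0\ge\beta^2$, then Lemma 3.1 below gives $c\ge c_k$.

Otherwise, set $\gamma:=1-s_0>1-\beta^2$ and $g:=\gamma(1-\gamma)$. Let $A$ be the output of a $c$-balanced scheme and let $w$ be its waste. By Lemma 3.2, the set $A$ is almost surely inclusion-maximal and $\mathbb E[s(R\setminus A)]=k\varepsilon$. By Lemma 3.3,
$$\mathbb E[(1-w)^+]\ge\gamma\Pr[w<s_0]\ge\gamma^2\varepsilon+g\Pr[S>k-1].$$
Therefore,
$$
\begin{aligned}
(k+\gamma^2)\varepsilon&\le\mathbb E[(S+1-k)^+]-g\Pr[S>k-1]\\
&\le\mathbb E[(S+1-k-g)^+]\\
&\le(k+\gamma^2)\varepsilon_k.
\end{aligned}
$$
The first inequality follows from Lemma 2.2, the second holds pointwise, and the third combines Lemmas A.1 and A.3. Hence $c\ge c_k$. ∎

**Lemma 3.1** (Step 1: few items or nearly equal sizes). *Suppose that the load is $k$, and that either the mass $\lambda$ is at most $k+1$ or all sizes in the support are at least $\beta^2$. Then $\Gamma(x)\ge c_k$.*

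*Proof.* Fix $v$ and let $\bar v:=v\cdot x/\lambda$. List the items of $R$ in random order. Their number is $N_\lambda$, and their types are independent with distribution $x/\lambda$. Selecting the first $k$ items shows that $\Phi(x,v)\ge F(k,\lambda)\,v\cdot x$. By (1) and (2), this settles the case $\lambda\le k+1$.

Now let $\lambda>k+1$. For each type in the support, define
$$z_j:=\frac{(k+1)^2}{k}(s_j-\beta^2)\ge0.$$
The mean of $z$ over a random item is $\bar z=\frac{(k+1)^2}\lambda-k$. In particular, $\frac{(k+1)^2}\lambda\ge k$.

If $|R|\le k$, select everything. Otherwise select the first $k+1$ items, and discard a least valuable one if they do not fit. Let $V_i$ and $Z_i$ be the values of $v$ and $z$ on these items, indexed modulo $k+1$. If their total size exceeds $k$, then
$$\sum_iZ_i>\frac{(k+1)^2}{k}\left(k-(k+1)\beta^2\right)=k+1.$$
So the discarded value is always at most $\frac1{k+1}\sum_iV_{i+1}Z_i$. By independence, this has expectation $\bar v\bar z$. Consequently,
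$$
\begin{aligned}
\frac{\Phi(x,v)}{v\cdot x}&\ge F(k,\lambda)+\frac{1-\bar z}{\lambda}\Pr[N_\lambda>k]\\
&=F(k,\lambda)+\frac{(k+1)^2}{\lambda}\left(\frac1{k+1}-\frac1\lambda\right)\Pr[N_\lambda>k]\\
&\ge F(k,\lambda)+\int_{k+1}^{\lambda}\frac{k}{\mu^2}\Pr[N_\mu>k]\,d\mu=c_k.
\end{aligned}
$$
The last equality is (1). ∎

**Lemma 3.2** (Step 2: equal rejection rates). *Let $x$ be extremal, let $v$ attain the minimum $c=\Gamma(x)$ in (2), and let $A$ be the output of a $c$-balanced scheme. Then $A$ is almost surely an optimal solution for $v$, and every $j\in\mathrm{supp}(x)$ satisfies*
$$v_j>0,\qquad\mathbb E[A_j]=cx_j,\qquad\Pr[\pi_R(s_j)\le v_j]\ge c.$$

*Proof.* If $v_j=0$, then deleting type $j$ changes neither $\Phi(x,v)$ nor $v\cdot x$. By (2), this would give a minimizer with smaller support. So $v_j>0$. Next,
$$c\,v\cdot x\le\sum_jv_j\mathbb E[A_j]\le\Phi(x,v)=c\,v\cdot x.$$
Equality holds throughout, so $A$ is almost surely optimal and $\mathbb E[A_j]=cx_j$.

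An item $i$ of type $j$ can belong to an optimal solution only if $\pi_{R\setminus\{i\}}(s_j)\le v_j$. The Mecke formula [6] states that
$$\mathbb E\Big[\sum_{i\in R\text{ of type }j}f(R\setminus\{i\})\Big]=x_j\,\mathbb E[f(R)]$$
for every $f\ge0$. Hence $cx_j\le x_j\Pr[\pi_R(s_j)\le v_j]$. ∎

**Lemma 3.3** (Step 3: small waste). *In the setting of Lemma 3.2, let $0$ be a type of smallest size in $\mathrm{supp}(x)$ and let $w$ be the waste of $A$. Then*
$$\Pr[w<s_0]\ge(1-s_0)(1-c)+s_0\Pr[S>k-1].$$

*Proof.* Let $u=v_i$ be the smallest value in $\mathrm{supp}(x)$, and define
$$\psi(t,s):=\mathbb E[(t-\pi_R(s))^+]-ct.$$
For small $\tau\ge0$, lower the rate of type $0$ by $\tau$ and add a new type of size $1$, value $u$, and rate $s_0\tau$. The load remains $k$. Up to splitting the type of size $1$, this instance belongs to the family over which $x$ is a minimizer. By Lemma 2.1 and (2), the quantity $\Phi-c\,v\cdot x$ is therefore non-negative for the perturbed instance, and it vanishes at $\tau=0$. Differentiating at $\tau=0$ with the help of (3) yields
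$$\psi(v_0,s_0)\le s_0\,\psi(u,1).\tag{4}$$

We first evaluate the right-hand side. If $S\le k-1$, then $\pi_R(1)=0$. If $S>k-1$, then an optimal solution for capacity $k-1$ omits some item. That item can be added under capacity $k$, so $\pi_R(1)\ge u$. Thus
$$\psi(u,1)=u\,(\Pr[S\le k-1]-c).$$

For the left-hand side, note that $t\mapsto\psi(t,s_0)$ is convex. Since $s_0\le s_i$, Lemma 3.2 shows that its right derivative at $u$ is
$$\Pr[\pi_R(s_0)\le u]-c\ge\Pr[\pi_R(s_i)\le v_i]-c\ge0.$$
Moreover, $w\ge s_0$ implies $\pi_R(s_0)=0$, because $A$ is optimal. Therefore
$$\psi(v_0,s_0)\ge\psi(u,s_0)\ge u\,(\Pr[w\ge s_0]-c).$$
Substituting into (4) and dividing by $u>0$ gives
$$\Pr[w\ge s_0]-c\le s_0(\Pr[S\le k-1]-c),$$
which rearranges to the claim. ∎

*Remark.* Class $k$ need not be the bottleneck below full load. Let $k=2$ and let the load be $\frac12$. Every class-$2$ instance then has $\Gamma\ge F(2,\frac34)>0.934$. Now, in the spirit of the tight example of [4], take items of size $1$ and value $1$ at rate almost $\frac12$. Add many tiny items of total value $1$ and negligible total size. The ratio in (2) tends to $\frac23\mathbb E[\min\{N_{1/2}+1,2\}]<0.929$.

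### 3.2 Contention resolution scheme

We transfer Theorem 3.1 to $R(x)$ by the Poisson subsampling of Bruggmann and Zenklusen [2], which is also used in [10].

**Corollary 3.1.** *Let $a\in(0,\frac1k]^n$ and $x\in P(a)$. There is a CRS with*
$$\Pr[j\in A\mid j\in R(x)]\ge c_k-\frac{x_j}2\qquad\forall j\in\mathrm{supp}(x).$$

*Proof.* Keep each $j\in R(x)$ with probability $\frac{1-e^{-x_j}}{x_j}$. Replace each kept item by a number of copies drawn from $\mathrm{Pois}(x_j)$ conditioned on being positive. The copies form a Poisson instance of load at most $k$. Run a $c_k$-balanced scheme on it and return the items with at least one selected copy. The result is feasible, and it contains $j$ with probability at least
$$c_kx_j-\mathbb E[(N_{x_j}-1)^+]\ge c_kx_j-\frac{x_j^2}2.\qquad∎$$

**Corollary 3.2.** *Let $\alpha\in(0,1]$. As $\xi\to0$, the infimum of $\mathrm{CG}(a,v,x)$ over all instances with $a_j\le\alpha$ and $x_j\le\xi$ for every $j$ tends to $c_{\lfloor1/\alpha\rfloor}$.*

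*Proof.* Let $k=\lfloor1/\alpha\rfloor$. Corollary 3.1 gives the lower bound $c_k-\xi/2$. Since $\alpha>\frac1{k+1}$, the size in Example 3.1 is permitted for small $\eta$. Dividing its rate among many identical items gives the upper bound. ∎

In particular, $c_k$ is non-decreasing in $k$. This is one of the inequalities in Conjecture 4.1 of [10].

## 4 Lower bound for arbitrary probabilities

The knapsack optimum is not submodular, and passing to Poisson copies can make an instance easier. For example, let $k=1$ and take two items of value $1$: one of size $1$ with $x_1=\frac12$, and a tiny one with $x_2=1$. The optimum is always $1$, whereas the corresponding Poisson instance has expected optimum greater than $1$. Arbitrary points $x$ therefore need a separate argument, which uses a weaker form of Lemma 3.3.

**Theorem 4.1.** *Let $a\in(0,\frac1k]^n$ and $x\in P(a)$. For every $\lambda>k$ and every $v$,*
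$$\mathrm{CG}(a,v,x)\ge\min\left\{F(k,\lambda),\ 1-\frac{k\,\varepsilon_{k-1}}{k+1-k/\lambda}\right\}.$$

*Proof.* Let $v$ minimize $\mathrm{CG}(a,v,x)$, and call the minimum $1-\varepsilon$. Delete all items with $v_jx_j=0$, which does not change this minimum. Let $A\subseteq R:=R(x)$ be the output of a $(1-\varepsilon)$-balanced CRS, and let $w$ be its waste. As in Lemma 3.2, the set $A$ is almost surely optimal and $\Pr[j\in R\setminus A]=\varepsilon x_j$ for every $j$. Consider two cases.

1. Suppose that $\sum_jx_j\le\lambda$, and select the $k$ most valuable items of $R$. For $t\ge0$, let $\mu:=\sum_{j:v_j>t}x_j$. By Lemma A.1(i) and (1), the expected number of selected items of value above $t$ is at least $\mathbb E[\min\{N_\mu,k\}]\ge\mu F(k,\lambda)$. Integrating over $t$ gives $1-\varepsilon\ge F(k,\lambda)$.

2. Suppose that $\sum_jx_j>\lambda$. Then some item $0$ has $s_0<k/\lambda$. Let $\mathcal E$ be the event that every optimal solution for $R\setminus\{0\}$ has waste less than $s_0$. This event is independent of whether $0\in R$. It holds whenever $0\in R\setminus A$, since otherwise $A$ would not be optimal. Hence $\Pr[\mathcal E]\ge\varepsilon$, and
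$$\Pr[w<s_0]\ge\Pr[0\in R\setminus A]+\Pr[0\notin R]\Pr[\mathcal E]\ge\varepsilon.$$
Writing $\ell:=s\cdot x\le k$, we obtain
$$(\ell+1-s_0)\varepsilon\le\mathbb E[(s(R)+1-k)^+]\le\mathbb E[(N_\ell+1-k)^+]\le\ell\,\varepsilon_{k-1}.$$
The first inequality uses Lemma 2.2 and the second uses Lemma A.1(i). For the third, $\mathbb E[(N_\ell+1-k)^+]$ is convex in $\ell$, vanishes at $0$, and equals $k\varepsilon_{k-1}$ at $k$. Since $\frac{\ell}{\ell+1-s_0}\le\frac{k}{k+1-k/\lambda}$, the claim follows. ∎

**Corollary 4.1.** *The worst-case correlation gap for items of size at most $\frac1k$ lies in $[c_{k-1},c_k]$ and equals $1-\frac1{\sqrt{2\pi k}}-\frac1{2k}+O(k^{-3/2})$. For $k=2$, it is at least $0.53$.*

*Proof.* Take $\lambda=k+1$ for the first claim and $\lambda=3.44$ for the last. The expansion follows from Lemma A.2(i), Stirling's formula, and $\Pr[N_k\ge k]=\frac12+O(k^{-1/2})$. ∎

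## 5 Conclusion and outlook

In Section 3, we showed that for small probabilities the largest permitted class alone determines the worst-case correlation gap. We expect $c_k$ to be the answer for arbitrary probabilities as well, and Section 4 confirms this up to $O(k^{-3/2})$. Our exact proof uses the Poisson structure in two places. Lemma 3.1 needs independent types, and Lemma 3.3 needs the item being removed and the item being added to face the same random set.

Two further questions remain. The first is whether a monotone scheme attains $c_k$. The second is the correlation gap below full load, where the remark after Lemma 3.3 shows that class-$k$ instances are not always the worst.

## References

[1] S. Alaei, M. Hajiaghayi, and V. Liaghat. The online stochastic generalized assignment problem. APPROX, 2013.

[2] S. Bruggmann and R. Zenklusen. An optimal monotone contention resolution scheme for bipartite matchings via a polyhedral viewpoint. *Math. Program.*, 2022.

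[3] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 2014.

[4] M. X. Goemans and Y. Pan. A better-than-3 approximation algorithm for demand matching via knapsack intersection LP and contention resolution. arXiv:2609.17932.

[5] J. Jiang, W. Ma, and J. Zhang. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. arXiv:2107.02058.

[6] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[7] W. Ma, C. MacRury, and C. Stein. Forward-backward contention resolution schemes for fair rationing. arXiv:2502.09521.

[8] P. Nuti and J. Vondrák. Towards an optimal contention resolution scheme for matchings. IPCO, 2023.

[9] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[10] I. Sergeev. On contention resolution for the hypergraph matching, knapsack, and $k$-column sparse packing problems. arXiv:2404.00041.

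[11] H. Teicher. An inequality on Poisson probabilities. *Ann. Math. Statist.*, 1955.

[12] Q. Yan. Mechanism design via correlation gap. SODA, 2011.

## A Technical statements used in Sections 3 and 4

For $\gamma\in[\frac1{k+1},1]$, define
$$S_\gamma:=\mathrm{Pois}_1\!\left(k+1-\tfrac1\gamma\right)+(1-\gamma)\,\mathrm{Pois}_2\!\left(\tfrac1\gamma\right),$$
where the two Poisson variables are independent. In particular, $S_1=N_k$.

**Lemma A.1.**

*(i) A sum of independent $[0,1]$-valued random variables with total mean $\mu$ is at most $N_\mu$ in convex order.*

*(ii) If a Poisson instance has load $k$, mass $\lambda\ge k+1$, and sizes in $[1-\gamma,1]$, then $S\le_{\rm cx}S_\gamma$. In particular, $S_\gamma\le_{\rm cx}S_{\gamma'}$ for $\gamma\le\gamma'$.*

*Proof.* Part (i) is standard, as is the fact that convex order is preserved under independent sums and mixtures [9].

For (ii), let $\phi$ be convex with $\phi(0)=0$. Bounding $\phi$ by its chord on $[1-\gamma,1]$ gives
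$$\sum_jx_j\phi(s_j)\le k\phi(1)-\frac{\lambda-k}{\gamma}\big((1-\gamma)\phi(1)-\phi(1-\gamma)\big).$$
The last bracket is non-negative, so we may replace $\lambda-k$ by $1$. The right-hand side then becomes $(k+1-\frac1\gamma)\phi(1)+\frac1\gamma\phi(1-\gamma)$. After adding jumps of size zero to $S_\gamma$, both $S$ and $S_\gamma$ are sums of $N_\lambda$ independent jumps, and the jump distributions are convexly ordered. ∎

Let $p_k:=\Pr[N_{k+1}=k]=\Pr[N_{k+1}=k+1]$ and $q_k:=\Pr[N_{k+1}\ge k+1]$. The first values, rounded to five decimals, are as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $p_k$ | .36788 | .27067 | .22404 | .19537 | .17547 | .16062 | .14900 |
| $q_k$ | .63212 | .59399 | .57681 | .56653 | .55951 | .55432 | .55029 |
| $\varepsilon_k$ | 1 | .56767 | .41631 | .33700 | .28737 | .25301 | .22762 |

**Lemma A.2.** *For every $k\ge1$:*

*(i) $\varepsilon_k=p_k+\frac{q_k}{k+1}$;*

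*(ii) $p_k<p_{k-1}$, $\ p_k\le\frac1{\sqrt{2\pi(k+1)}}$, and $\frac12<q_k<q_{k-1}$;*

*(iii) $k(\varepsilon_{k-1}-\varepsilon_k)\le\varepsilon_k-\frac12\beta p_k$.*

*Proof.* Part (i) follows from $(k+1)\varepsilon_k=\mathbb E[(N_{k+1}-k)^+]$ and $\mathbb E[(N_{k+1}-k-1)^+]=(k+1)p_k$.

In (ii), we have $p_k/p_{k-1}=(1+\frac1k)^k/e<1$, and the upper bound on $p_k$ is Stirling's. The claim on $q_k$ is classical (cf. [11]). Indeed, $q_k\to\frac12$, and
$$q_{k-1}-q_k=\Pr[N_k=k]-\int_k^{k+1}\Pr[N_\mu=k]\,d\mu>0.$$

For (iii), apply Taylor's formula at $\mu=k$ to $\mathbb E[(N_\mu-k)^+]$. Its first two derivatives are $\Pr[N_\mu\ge k]$ and $\Pr[N_\mu=k-1]$, and the latter decreases for $\mu\ge k-1$. Hence
$$(k+1)\varepsilon_k-k\varepsilon_{k-1}=\int_0^1(1-t)\Pr[N_{k+t}=k-1]\,dt\ge\tfrac12\beta p_k.\qquad∎$$

**Lemma A.3.** *Let $\gamma\in[1-\beta^2,1]$ and $g:=\gamma(1-\gamma)$. Then*
$$H:=\mathbb E[(S_\gamma+1-k-g)^+]\le(k+\gamma^2)\varepsilon_k.$$

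*Proof.* Let $\gamma_*$ be $\frac34$ for $k=1$, $\frac23$ for $k=2$, and $\frac35$ for $k\ge3$. We distinguish three cases. For $k=1$, only the first occurs.

**Case 1: $\gamma\ge\gamma_*$.** By Lemma A.1,
$$H\le\mathbb E[(N_k+1-k-g)^+]=k\varepsilon_{k-1}-gq_{k-1}.$$
It therefore suffices to show that
$$k(\varepsilon_{k-1}-\varepsilon_k)\le\gamma^2\varepsilon_k+\gamma(1-\gamma)q_{k-1}.\tag{5}$$
The right-hand side is concave in $\gamma$, because $q_{k-1}\ge\varepsilon_k$. At $\gamma=1$, inequality (5) follows from Lemma A.2(iii), so only $\gamma=\gamma_*$ remains.

For $k=1,2,3$, the left-hand side is below $0.433$, $0.303$, $0.238$, and the right-hand side exceeds $0.437$, $0.316$, $0.259$, respectively. For $k\ge4$, Lemma A.2 gives
$$0.64\,\varepsilon_k-\tfrac12\beta p_k\le0.24\,p_4+0.128\,q_4<0.12<0.24\,q_{k-1}.$$
Together with Lemma A.2(iii), this proves (5) at $\gamma=\frac35$.

**Case 2: $k\in\{2,3\}$ and $\gamma\le\gamma_*$.** On this interval, $S_\gamma\le_{\rm cx}S_{\gamma_*}$ and $g\ge g_*:=\gamma_*(1-\gamma_*)$. Since $\mathbb E[S_{\gamma_*}]=k$, we get
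$$H\le1-g_*+\mathbb E[(k-1+g_*-S_{\gamma_*})^+],$$
and the last expectation is a finite sum. For $k=2$ we have $\gamma\ge\frac59$ and
$$H\le\tfrac79+\tfrac{131}{36}e^{-3}<0.959<\left(2+\tfrac{25}{81}\right)\varepsilon_2.$$
For $k=3$ we have $\gamma\ge\frac7{16}$ and
$$H\le0.76+e^{-4}\sum_{i,j\ge0}\frac{(7/3)^i(5/3)^j}{i!\,j!}(2.24-i-0.4j)^+.$$
The terms with $i=0,1,2$ sum to less than $8.35$, $7.66$, $0.66$, respectively. Hence $H<1.066<(3+\frac{49}{256})\varepsilon_3$.

**Case 3: $k\ge4$ and $\gamma\le\frac35$.** Write $K:=k+1$, $p:=p_k$, $q:=q_k$, and
$$t:=\gamma-\tfrac1K,\qquad h:=g-\tfrac1K=t-\gamma^2.$$
We have $h\ge0$, since $g$ is concave in $\gamma$ and its endpoint values $\beta^2(1+\beta)/K$ and $0.24$ are at least $1/K$.

The variable $S_\gamma$ is a sum of $N:=N_K$ independent jumps, each with mean $\beta$ and variance $t/K$. So $S_\gamma=\beta N-X$, where, given $N$, the variable $X$ has mean $0$ and variance $Nt/K$. Thus
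$$S_\gamma+1-k-g=\beta(N-k)-h-X,$$
and this is negative when $N<k$. Using $y^+=y+(-y)^+$, we obtain
$$H=k\varepsilon_k-h(p+q)+\sum_{i\ge0}\Pr[N=k+i]\;\mathbb E[(X+h-\beta i)^+\mid N=k+i].$$

The term $i=0$ is at most $p(h+\frac12\sqrt{\beta t})$. For $i\ge1$, we have $\beta i-h=\beta(i-1)+1-g\ge\frac34i$. Since $(X-y)^+\le\frac{X^2}{4y}$ for $y>0$, the terms with $i\ge1$ sum to at most
$$\frac t3\sum_{i\ge1}\frac{\Pr[N=k+i-1]}{i}\le\frac t3\left(p+\frac p2+\frac{q-p}3\right).$$
With Lemma A.2(i), this yields $H-(k+\gamma^2)\varepsilon_k\le t\,G(t)$, where
$$G(t):=\frac p2\sqrt{\frac\beta t}+\frac7{18}p+(\beta q-p)\frac{(t+1/K)^2}{t}-\frac89q.$$
Since $\beta q>p$, the function $G$ is convex. It remains to check that $G\le0$ at the two endpoints. With $\rho:=\beta\gamma^2/t$, the third term of $G$ is at most $(q-p)\rho$.

- At $\gamma=\frac35$, we have $\beta/t\le2$ and $\rho\le0.72$. Hence $G\le0.377p-0.168q<0$, as $p<0.176$ and $q>\frac12$.
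- At $\gamma=1-\beta^2$, we have $t=\beta/K$ and $\rho=(2K-1)^2/K^3$. For $k=4,5,6$, the table shows that $G$ is below $-0.01$, $-0.03$, $-0.04$, respectively. For $k\ge7$, we have $\rho<0.44$ and $\frac p2\sqrt K<0.2$, so $G\le0.2-(\frac89-0.44)q<0$. ∎
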